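# The Stability Threshold of Federated Multi-Agent Learning with Interacting Agents of Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variation-aware periodic averaging (VPA) for agents that act in one environment, so that each agent's gradient depends on the policies of the others. Without interaction, unequal numbers of local updates are known only to reweight the objective. With interaction, they can make training diverge. Let $\nu$ and $\omega$ be the mean and standard deviation of the numbers of local updates, and let $\kappa$ be the condition number of a strongly convex team loss. At small learning rates, the exact worst-case stability threshold is $\omega/\nu=2\sqrt\kappa/(\kappa-1)$. When updates are spread evenly over the period, the same threshold is exact for quadratic losses at every period length and every learning rate up to $1/L$. For general strongly convex losses it holds up to a constant factor. Without convexity, any difference in speed can drive the return of a cooperative task to zero. The paper also determines the critical decay constant that protects all teams, and shows that exchanging gradients with neighbors does not move the small-learning-rate threshold.

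## I. Introduction

Connected vehicles and robot fleets are often trained by independent reinforcement learning, in which every agent improves its own policy from its own observations. Federated learning (FL) pools this experience by periodically replacing the policies with their average. Since agents collect samples at different speeds, they complete different numbers $\tau_i$ of local updates in a period.

Xu, Li, Zhao and Zhang [1] analyze this procedure under the name VPA, together with a decay-based and a consensus-based variant. Their bound depends on the mean $\nu$ and variance $\omega^2$ of the $\tau_i$, and it improves as $\omega^2$ grows. The analysis assumes that each agent samples the gradient of one fixed function at its own parameters. The vehicles in their experiments, however, share a road and a reward. In such a system an agent samples a *partial* gradient of a team objective, which changes when the other agents update.

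This paper therefore asks how much variation in speed an interacting team can tolerate before averaging destabilizes it. The issue arises only when interaction, averaging and unequal speeds occur together. The server then follows a weighted sum of partial gradients, which need not be the gradient of any function. Table I compares this setting with the closest earlier ones.

**Table I. Comparison with the closest papers.**

| Work | Coupled gradients | Averaging | Unequal $\tau_i$ | Conclusion |
|---|---|---|---|---|
| [1] | No | Yes | Yes | The bound decreases with $\omega$ |
| [2] | No | Yes | Yes | Convergence for a reweighted objective |
| [8] | Yes | No | No | Convergence to an equilibrium with step size $O(1/\tau)$ |
| This paper | Yes | Yes | Yes | Exact boundary between convergence and divergence |

Our contributions are the following.

- We find the exact threshold on $\omega/\nu$ for all deterministic update schedules at small learning rates. Below it, we give a sharp bound on the distance from the limit to the team optimum.
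- For evenly paced updates, we show that the threshold does not depend on how often the agents communicate. This is exact for quadratic losses and holds up to a constant factor otherwise. Pacing is needed, since one agent that stops early can destabilize an arbitrarily large team.
- For any unequal speeds, we construct a reinforcement learning task on which VPA converges to the worst possible return, although independent learning converges to the best.
- We determine what the decay-based and consensus-based methods do to the threshold.

Section II reviews earlier work, and Sections III and IV set up the model. Section V states the main results, and Section VI treats the two variants. Section VII gives numerical examples and Section VIII concludes. All proofs are in the appendices.

## II. Related Works

The closest result on unequal local updates is that of Wang et al. [2]. For a sum of local losses, they show that federated averaging approaches a stationary point of a reweighted sum, and they remove this bias by normalizing the updates. They also compute how decayed local learning rates change the weights. Later work covers asynchronous clients [3], minimax objectives [4], asynchronous policy gradients [5] and the choice of aggregation weights [6]. In these models a client's gradient does not depend on the current local models of the others. We remove that restriction, and a reweighted objective then no longer exists in general. Charles and Rush [7] showed that federated averaging can follow a non-gradient field. In their examples the effect comes from composing local steps, whereas ours appears at first order in the learning rate.

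Coupled objectives with intermittent communication are studied in [8], [9], and independent policy gradients in Markov potential games in [10]. There the players keep separate strategies, which are never averaged. Kuba et al. [11] show that the best shared policy can be much worse than the best joint policy. That obstruction is absent from our counterexamples, in which shared policies attain or approach the optimum. A closer analogy is the deadly triad of temporal-difference learning [12], where three individually harmless ingredients together cause divergence.

Our threshold is expressed through the classical Kantorovich angle, the largest angle by which a positive definite matrix can turn a vector [13]. The corresponding cone is used for worst-case preconditioners in [14], and a related alignment condition for preconditioned stochastic gradient descent appears in [15]. The small-learning-rate analysis rests on this geometry. Long periods require a different argument, because the agents then move far from their average.

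## III. Preliminaries

There are $m$ agents with joint parameter $X=(X^1,\dots,X^m)\in(\mathbb R^d)^m$. We use the inner product $\langle X,Y\rangle=\frac1m\sum_iX^i\cdot Y^i$ and write

$$\mathbf 1\theta=(\theta,\dots,\theta),\qquad AX=\frac1m\sum_iX^i .$$

The maps $\mathbf 1$ and $A$ are adjoint, $\|\mathbf 1\theta\|=\|\theta\|$, and $\|AX\|\le\|X\|$. An $m\times m$ matrix acts on $X$ blockwise. Gradients refer to this inner product, so block $i$ of $\nabla\Phi$ is $m\,\partial\Phi/\partial X^i$.

Let $\Phi$ be $\mu$-strongly convex and $L$-smooth, with minimizer $X^*$ and $\kappa=L/\mu>1$. Define $\varphi_\kappa\in(0,\pi/2)$ and two constants by

$$\sin\varphi_\kappa=\frac{2\sqrt\kappa}{\kappa+1},\qquad h=\frac{2\mu L}{L+\mu},\qquad c=\frac2{L+\mu}.$$

Then $\cos\varphi_\kappa=(\kappa-1)/(\kappa+1)$ and $hc=\sin^2\varphi_\kappa$.

We use three published facts. First, $Y=X-X'$ and $G=\nabla\Phi(X)-\nabla\Phi(X')$ satisfy the equivalent inequalities [16, Thm. 2.1.12]

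$$\Big\|G-\tfrac{L+\mu}2Y\Big\|\le\tfrac{L-\mu}2\|Y\|,\qquad 2\langle Y,G\rangle\ge h\|Y\|^2+c\|G\|^2. \tag{1}$$

In particular, the angle between $Y$ and $G$ is at most $\pi/2-\varphi_\kappa$. Second [16, Thm. 2.1.5],

$$\langle X-X^*,\nabla\Phi(X)\rangle\ge\Phi(X)-\Phi(X^*)+\tfrac1{2L}\|\nabla\Phi(X)\|^2. \tag{2}$$

Third, let $r(T)=\max\{|z^*Tz|:z\in\mathbb C^d,\ \|z\|=1\}$ be the numerical radius of a square matrix. The bound $\|T\|\le2r(T)$ and Berger's power inequality $r(T^n)\le r(T)^n$ [13], [17] give

$$\|T^n\|\le2\,r(T)^n. \tag{3}$$

## IV. System Model and Problem Formulation

### A. Local Updates

The agents minimize a team loss $\Phi(X)$, such as a negative multiple of their common return. Ordinary FL is the separable case $\Phi(X)=\frac1m\sum_iF_i(X^i)$. Period $n$ consists of $\tau$ iterations, indexed by $y=0,\dots,\tau-1$:

$$X_0=\mathbf 1\theta_n,\qquad X_{y+1}=X_y-\eta\,CB_y\big(\nabla\Phi(X_y)+\xi_y\big),\qquad \theta_{n+1}=AX_\tau. \tag{4}$$

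Here $\eta>0$ is the learning rate and $\xi_y$ is the gradient noise. The matrix $C$ is symmetric and doubly stochastic, with $C=I$ unless gradients are exchanged. The *schedule* $B_y=\operatorname{diag}(b_{1,y},\dots,b_{m,y})$ has entries in $[0,1]$ and follows the same rule in every period.

With interaction the timing of updates matters, so we distinguish two ways of performing $\tau_i$ updates.

- **Front-loaded:** $b_{i,y}=\mathrm I(\tau_i>y)$, where $\mathrm I$ is the indicator. This is the update formula of [1].
- **Paced:** $C=I$ and $\mathbb E\,b_{i,y}=\tau_i/\tau$, where $B_y$ is independent of the past and of $\xi_y$, and $\tau_i\in(0,\tau]$ may be real. For example, agent $i$ may finish a mini-batch with probability $\tau_i/\tau$ at each iteration. It may also take the deterministic step $b_{i,y}=\tau_i/\tau$.

### B. Variation and the Averaged Field

The total weight of agent $i$ is $w_i=\sum_y\mathbb E\,b_{i,y}$, assumed positive. It equals $\tau_i$ for both schedules above. Let $W=\operatorname{diag}(w_i)$ and

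$$\nu=\frac1m\sum_iw_i,\qquad \omega^2=\frac1m\sum_i(w_i-\nu)^2,\qquad \varphi=\arctan\frac\omega\nu .$$

Thus $\varphi$ is the angle between $w$ and the all-ones vector. To first order in $\eta$, a period moves $\theta$ by $-\eta v(\theta)$, where

$$v(\theta)=AW\nabla\Phi(\mathbf 1\theta).$$

The field $v$ is a gradient if $\Phi$ is separable, if $\Phi$ is invariant under permuting the agents, or if $\omega=0$. Our problem is to decide when (4) is stable without these assumptions.

## V. Stability of Variation-aware Periodic Averaging

### A. General Assumptions

**Assumption 1 (A1)**

1. $\Phi$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.
2. Given the past, $\xi_y$ has mean zero and $\mathbb E\|\xi_y\|^2\le\sigma^2$.

The noise may be correlated across agents, as it is under a shared reward. We write $\theta^*=AX^*$. The distance from the team optimum to the set of shared policies is $\zeta=\|X^*-\mathbf 1\theta^*\|$.

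### B. Stability Threshold with a Small Learning Rate

Define the margin

$$\gamma=\frac{L+\mu}2\,\nu-\frac{L-\mu}2\sqrt{\nu^2+\omega^2}.$$

It is positive exactly when $\varphi<\varphi_\kappa$, that is, when

$$\boxed{\ \frac\omega\nu<\frac{2\sqrt\kappa}{\kappa-1}.\ } \tag{5}$$

**Theorem 1 (T1).** *Fix a deterministic schedule and a matrix $C$. Suppose $\gamma\ne0$ and $\eta\le|\gamma|/(12L^2\tau^2)$.*

*(a) If $\gamma>0$, then under A1 the field $v$ has a unique zero $\theta_w$, and*

$$\mathbb E\|\theta_n-\theta_w\|^2\le(1-\eta\gamma)^n\|\theta_0-\theta_w\|^2+\frac{5\eta\tau\sigma^2}\gamma+\frac{36\eta^2L^4\tau^4\Delta^2}{\gamma^2}, \tag{6}$$

*where*

$$\Delta:=\|\mathbf 1\theta_w-X^*\|\le\frac{\zeta}{\sin(\varphi_\kappa-\varphi)}. \tag{7}$$

*For every such schedule with $\omega>0$, some quadratic loss with $\zeta>0$ attains equality in (7).*

*(b) If $\gamma<0$, there is a quadratic loss satisfying A1, with $d=1$ and $X^*=0$, for which $|\mathbb E\,\theta_n|\ge(1+\eta|\gamma|/2)^n|\theta_0|$.*

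See Appendix B for the proof.

*Remarks:* In part (b) the team optimum is itself a shared policy, and reducing the learning rate does not help. For fixed $\nu$, the margin decreases with $\omega$. This is the opposite of the dependence that [1] finds without interaction. Inequality (7) shows that the quality of the limit can deteriorate well before stability is lost.

### C. Stability Threshold with an Arbitrary Period

T1 requires the agents to move little within a period, but periodic averaging saves the most communication when they move far. The next theorem places no restriction on $\eta L\tau$.

**Theorem 2 (T2).** *Fix any $\tau\ge1$ and any $\eta\le1/L$.*

*(a) Suppose that A1 holds, $\Phi$ is quadratic, the schedule is paced, and (5) holds. Then there is a point $\theta_\infty$ such that, for every $\theta_0$,*

$$\|\mathbb E\,\theta_n-\theta_\infty\|\le2\rho^n\|\theta_0-\theta_\infty\|,\qquad \rho=1-\frac12\Big(1-\frac{\sin^2\varphi}{\sin^2\varphi_\kappa}\Big)\big(1-e^{-\eta\mu\nu}\big)<1 .$$

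*If $\zeta=0$, then $\theta_\infty=\theta^*$.*

*(b) For every $t>2\sqrt\kappa/(\kappa-1)$, there are a paced team with $\omega/\nu<t$ and a quadratic loss satisfying A1, with $d=1$ and $X^*=0$, for which $|\mathbb E\,\theta_n|$ grows exponentially from every $\theta_0\neq0$.*

See Appendix C for the proof.

*Remarks:* With exact gradients and deterministic pacing, the expectations can be dropped. The worst-case threshold is thus the same for every communication period.

For a particular team above the threshold, communicating *less* restores stability. The linear part of the mean period map has norm at most $\sqrt\kappa\,e^{-\eta\mu\min_i\tau_i}$. Hence, at a small fixed learning rate and fixed speeds $\tau_i/\tau$, the loss of T1(b) gives divergence for short periods and convergence for long ones.

For general losses we obtain a mean-square bound under a slightly stronger condition.

**Theorem 3 (T3).** *Suppose that A1 holds, the schedule is paced, $\tau\ge1$ and $\eta<1/L$. Put $\kappa'=\kappa/(1-\eta L)$, and assume $\beta:=\sqrt{\kappa'}\sin\varphi<1$. Then*

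$$\mathbb E\|\theta_n-\theta^*\|^2\le\Big(1-\frac{(1-\beta)\eta\mu\nu}{\cos^2\varphi+\eta\mu\nu}\Big)^n\|\theta_0-\theta^*\|^2+\frac{\kappa'\zeta^2}{(1-\beta)^2}+\frac{\eta\sigma^2(1+\eta L\tau)}{\mu(1-\beta)} .$$

See Appendix D for the proof.

*Remarks:* T3 requires $\sin\varphi<\sqrt{(1-\eta L)/\kappa}$, while T2(b) rules out any threshold above $\sin\varphi_\kappa<2/\sqrt\kappa$. The condition is therefore optimal within a factor $2/\sqrt{1-\eta L}$. When $\zeta=\sigma=0$, T3 gives linear convergence to the team optimum.

Neither T2(a) nor T3 extends to the front-loaded schedule.

**Proposition 1 (P1).** *Let $t\in(0,1]$ and $m\ge3$. There is a quadratic loss with $d=1$, $X^*=0$ and $\kappa\le10^4/t^2$ that has the following property. Take $\eta=t/L$, $C=I$, exact gradients, and the front-loaded schedule with $\tau_1=\dots=\tau_{m-1}=\tau$ and $\tau_m=1$. Then $\omega/\nu\le1/\sqrt{m-1}$, but $|\theta_n|\ge2^n|\theta_0|$ for all sufficiently large $\tau$.*

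See Appendix E for the proof.

*Remarks:* Here $\omega/\nu\to0$ as the team grows, while $\kappa$ stays bounded. The slow agent reacts to the initial transient and stops, and the others then adapt to its outdated policy. For large $m$, spreading the same numbers of updates evenly makes the same team stable by T2.

### D. Loss of the Team Return without Convexity

Threshold (5) tends to zero as $\kappa\to\infty$. For policy optimization, no positive tolerance remains.

Consider a one-state task in which agent $i$ independently draws an action $a_i\sim\mathcal N(X^i,1)$. All agents receive the reward $\mathrm I(\sum_i\ell_ia_i>0)$, where $\sum_i\ell_i^2=1$. Let $J(X)\in(0,1)$ be the expected reward. With $\Phi=-J/m$ and $\xi_y=0$, the local updates in (4) use exact policy gradients.

**Theorem 4 (T4).** *Fix a deterministic schedule with $\omega>0$ and a matrix $C$. There is a vector $\ell$ such that the following hold for every $\theta_0$ and every*

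$$\eta\le\frac{\omega\nu}{4\tau^2\sqrt{4\nu^2+\omega^2}}.$$

1. *If the agents follow the schedule but never average or exchange gradients, then $J\to1$.*
2. *If they follow (4) at equal speeds, $B_y=I$, then $J(\mathbf 1\theta_n)\to1$.*
3. *If they follow (4) with the given schedule, then $J(\mathbf 1\theta_n)$ decreases strictly to $0$.*

See Appendix F for the proof.

*Remarks:* The third conclusion holds even from an almost optimal initial policy, and even if a single agent misses a single update per period.

## VI. Stability under the Two Variants of VPA

### A. Decay-based Method

The decay-based method of [1] uses $b_{i,y}=\mathrm I(\tau_i>y)D(y)$, where $\tau_i\in\{1,\dots,\tau\}$ and $1=D(0)\ge D(1)\ge\dots\ge0$. T1 applies with $w_i=\sum_{y<\tau_i}D(y)$. Let

$$Z=\sum_{y<\tau}D(y),\qquad Z_\kappa=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2 .$$

**Corollary 1 (C1).** *Decay never increases $\omega/\nu$. If $Z<Z_\kappa$, then every team has $\gamma>0$. If $Z>Z_\kappa$, then some team has $\gamma<0$. For $D(y)=\lambda^{y/2}$ with $\lambda\in(0,1]$, condition (5) holds for all teams and all $\tau$ if and only if*

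$$\lambda\le\frac{16\kappa}{(\sqrt\kappa+1)^4}. \tag{8}$$

See Appendix G for the proof.

*Remarks:* Decay was introduced in [1] to reduce variance. For interacting agents it has a second benefit, since it equalizes their weights without any knowledge of their speeds. If the speeds are known, one can follow the normalization idea of [2] and multiply $b_{i,y}$ by $\min_jw_j/w_i$. This gives $\omega=0$, so T1(a) applies for every $\kappa$.

### B. Consensus-based Method

The consensus-based method of [1] uses $C=(I-\epsilon\,\mathbf{La})^E$. Here $\mathbf{La}$ is a graph Laplacian, $E$ is the number of exchanges, and $\epsilon$ is small enough that $I-\epsilon\,\mathbf{La}$ has nonnegative entries. T1 and T4 hold for every $C$, and $\gamma$ does not involve $C$. This proves the following.

**Corollary 2 (C2).** *The threshold in T1 and the loss of return in T4 are the same for every graph and every $E$.*

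*Remarks:* Exchanging gradients preserves their sum, and the instability comes from that sum. Greater algebraic connectivity therefore cannot remove it.

## VII. Numerical Examples

Condition (5) is equivalent to $\kappa<\kappa_c$, where

$$\kappa_c=\frac{\sqrt{\nu^2+\omega^2}+\nu}{\sqrt{\nu^2+\omega^2}-\nu}.$$

Table II evaluates this formula for the ranges of local updates used in [1], with each value equally represented. The entries are computed from the formula and are not simulation results.

**Table II. Critical condition numbers.**

| Local updates | Decay | $\omega/\nu$ | $\kappa_c$ |
|---|---|---|---|
| 15 | None | 0 | $\infty$ |
| 10 to 15 | None | 0.137 | 216 |
| 5 to 15 | None | 0.316 | 42.0 |
| 1 to 15 | None | 0.540 | 15.7 |
| 1 to 15 | $\lambda=0.92$ | 0.481 | 19.3 |

Moderate condition numbers already allow divergence, and mild decay adds little protection. At $\kappa=100$, condition (8) requires $\lambda$ to be at most about $0.109$. These are worst-case statements about agents with different roles. They do not imply that the traffic experiments in [1] are unstable.

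## VIII. Conclusions

For interacting agents, unequal speeds can change whether periodic averaging converges at all. The boundary is $\omega/\nu=2\sqrt\kappa/(\kappa-1)$. It is exact for smooth strongly convex losses at small learning rates, and for paced quadratic losses at every period length. Decay enlarges the stable range, while gradient consensus does not.

Two questions remain open. We have not closed the constant-factor gap in T3 for non-quadratic losses with long periods. It would also be useful to characterize which schedules between the paced and front-loaded ones keep a threshold independent of the period.

## Appendix A: Proof Preliminaries

Within a period we condition on its starting point $\theta$. We denote the next average by $\theta^+$ and write $g_y=\nabla\Phi(X_y)$. Note that $AC=A$, $\|C\|\le1$, $w_i\le\tau$ and $|\gamma|\le L\tau$.

**Lemma 1.** *Under A1, the field $v$ is $L\tau$-Lipschitz, and*

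$$\langle v(\theta)-v(\theta'),\theta-\theta'\rangle\ge\gamma\|\theta-\theta'\|^2 .$$

*Proof.* The first claim follows from $\|W\|\le\tau$. Put $\delta=\theta-\theta'$ and $G=\nabla\Phi(\mathbf 1\theta)-\nabla\Phi(\mathbf 1\theta')$. The inner product equals $\langle G,W\mathbf 1\delta\rangle$. We have $\langle\mathbf 1\delta,W\mathbf 1\delta\rangle=\nu\|\delta\|^2$ and $\|W\mathbf 1\delta\|=\sqrt{\nu^2+\omega^2}\,\|\delta\|$. The claim follows from the first form of (1) and Cauchy–Schwarz. ∎

**Lemma 2.** *Assume A1, a deterministic schedule and $\eta L\tau\le1/2$. Then $\theta^+=\theta-\eta v(\theta)-\eta N-\eta R$, where*

$$\mathbb EN=0,\qquad\mathbb E\|N\|^2\le\tau\sigma^2,\qquad(\mathbb E\|R\|^2)^{1/2}\le2\eta L\tau\big(\tau\|g_0\|+\sqrt\tau\,\sigma\big).$$

*Proof.* Take $N=\sum_yAB_y\xi_y$ and $R=\sum_yAB_y(g_y-g_0)$. The claims on $N$ follow from orthogonality of martingale differences.

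Let $\Lambda=\max_{y\le\tau}(\mathbb E\|X_y-X_0\|^2)^{1/2}$, which is finite. Summing (4) gives

$$\Lambda\le\eta\tau(\|g_0\|+L\Lambda)+\eta\sqrt\tau\,\sigma .$$

Hence $\Lambda\le2\eta(\tau\|g_0\|+\sqrt\tau\sigma)$. Finally, $(\mathbb E\|R\|^2)^{1/2}\le\tau L\Lambda$. ∎

For paced schedules we use

$$P=\frac W\tau,\qquad \bar p=\frac\nu\tau,\qquad q=\frac{\nu^2+\omega^2}{\nu\tau}.$$

**Lemma 3.** *We have $\bar p\le q\le1$ and $\bar p/q=\cos^2\varphi$. For $z\in\mathbb C^d$ and $u=\mathbf 1z$,*

$$A(Pu/q)=(\cos^2\varphi)\,z,\qquad\|u-Pu/q\|=\sin\varphi\,\|z\| .$$

*Proof.* The diagonal entries $p_i\in(0,1]$ of $P$ have mean $\bar p$ and mean square $\bar pq$. This gives $\bar p^2\le\bar pq\le\bar p$. Also $\bar p/q=\nu^2/(\nu^2+\omega^2)=\cos^2\varphi$, which gives the first identity. The mean of $(1-p_i/q)^2$ is $1-2\bar p/q+\bar p/q=\sin^2\varphi$, which gives the second. ∎

## Appendix B: Proof of Theorem 1

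*Proof of (6).* The bound on $\eta$ gives $\eta\gamma\le\eta L\tau\le1/12$. By Lemma 1, the map $\theta\mapsto\theta-\eta v(\theta)$ multiplies squared distances by at most

$$1-2\eta\gamma+\eta^2L^2\tau^2\le1-\tfrac{23}{12}\eta\gamma .$$

It is a contraction, so $v$ has a unique zero $\theta_w$.

Put $s=\|\theta-\theta_w\|$, so that $\|g_0\|\le L(s+\Delta)$. Lemma 2 gives

$$\mathbb E\|R\|^2\le12\eta^2L^2\tau^2\big(L^2\tau^2(s^2+\Delta^2)+\tau\sigma^2\big).$$

By Young's inequality and $1+2/(\eta\gamma)\le3/(\eta\gamma)$,

$$
\begin{aligned}
\mathbb E\|\theta^+-\theta_w\|^2&\le\Big(1+\frac{\eta\gamma}2\Big)\Big[\Big(1-\frac{23}{12}\eta\gamma\Big)s^2+\eta^2\tau\sigma^2\Big]+\frac{3\eta}\gamma\,\mathbb E\|R\|^2\\
&\le(1-\eta\gamma)s^2+5\eta^2\tau\sigma^2+\frac{36\eta^3L^4\tau^4\Delta^2}\gamma .
\end{aligned}
$$

The last step uses $36\eta^3L^4\tau^4/\gamma\le\eta\gamma/4$ and $36\eta^3L^2\tau^3/\gamma\le3\eta^2\tau$. Iterating over periods proves (6).

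*Proof of (7).* Let $Y=\mathbf 1\theta_w-X^*$, $\delta=AY$ and $G=\nabla\Phi(\mathbf 1\theta_w)$. The vector $Y-\mathbf 1\delta$ is orthogonal to $\mathbf 1\delta$ and has norm $\zeta$. If $\delta=0$, then $\Delta=\zeta$ and (7) holds.

Otherwise $G\ne0$ and $\langle G,W\mathbf 1\delta\rangle=\langle v(\theta_w),\delta\rangle=0$. The triangle inequality for angles gives

$$\frac\pi2\le\angle(G,Y)+\angle(Y,\mathbf 1\delta)+\angle(\mathbf 1\delta,W\mathbf 1\delta)\le\frac\pi2-\varphi_\kappa+\arcsin\frac\zeta\Delta+\varphi ,$$

which is (7).

*Equality in (7).* Take $d=1$, and write $\mathbf 1$ for the all-ones vector. For any reflection $S$ in a hyperplane, the matrix

$$H=\tfrac{L+\mu}2I-\tfrac{L-\mu}2S \tag{9}$$

is symmetric with eigenvalues $\mu$ and $L$.

In the plane spanned by $\mathbf 1$ and $w$, give these two vectors polar angles $0$ and $-\varphi$. Let $Y$ have norm $1$ and angle $\varphi_\kappa-\varphi$. Let $G$ have norm $\sqrt{\mu L}$ and angle $\pi/2-\varphi$. Then $G\perp w$, and $(Y,G)$ satisfies (1) with equality. Hence $HY=G$ for some reflection $S$.

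For $\Phi(X)=\frac12\langle X+Y,H(X+Y)\rangle$ we obtain $\theta_w=0$, $\Delta=1$ and $\zeta=\sin(\varphi_\kappa-\varphi)$.

*Proof of (b).* Since $\gamma<0$, the unit vectors $\mathbf 1$ and $w/\|w\|$ are distinct. Let $S$ be the reflection that exchanges them. Define $H$ by (9), and put $\Phi(X)=\frac12\langle X,HX\rangle$. Then

$$v(\theta)=\langle w,H\mathbf 1\rangle\,\theta=\gamma\theta .$$

The iteration is linear, so $\mathbb E\,\theta_n$ follows the noiseless recursion $\theta^+=T\theta$. Lemma 2 with $\sigma=0$ gives

$$T\ge1+\eta|\gamma|-2\eta^2L^2\tau^2\ge1+\eta|\gamma|/2 .\qquad∎$$

## Appendix C: Proof of Theorem 2

*Proof of (a).* Write $\nabla\Phi(X)=H(X-X^*)$ and $M=I-\eta PH$. Taking expectations in (4) shows that $\mathbb E\,\theta_n$ follows an affine recursion with linear part $T=AM^\tau\mathbf 1$. If $\zeta=0$, then $\theta^*$ is a fixed point. By (3), it suffices to prove $r(T)\le\rho$.

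*Step 1: reduction to a real part.* Complexify the space, with inner products linear in the second argument. Fix a unit vector $z\in\mathbb C^d$, and put $u=\mathbf 1z$ and $e=u-Pu/q$. Then

$$z^*Tz=\langle u,M^\tau Pu\rangle/q+\langle u,M^\tau e\rangle .$$

The first term is real and nonnegative, because

$$M^\tau P=P^{1/2}\big(I-\eta P^{1/2}HP^{1/2}\big)^\tau P^{1/2}\succeq0 .$$

Choose $\chi\in\mathbb C$ with $|\chi|=1$ and $\chi\langle u,M^\tau e\rangle\ge0$. Define an auxiliary trajectory by

$$U_0=Pu/q+\chi e,\qquad U_y=M^yU_0,\qquad f_y=\operatorname{Re}\langle u,U_y\rangle .$$

The triangle inequality gives $|z^*Tz|\le f_\tau$. Lemma 3 gives $\|e\|=\sin\varphi$ and

$$f_0=\cos^2\varphi+(\operatorname{Re}\chi)\sin^2\varphi\le1 .$$

*Step 2: comparison with the starting point.* Let $K=I-\eta H^{1/2}PH^{1/2}$. Then $0\preceq K\preceq I$ and $H^{1/2}M=KH^{1/2}$. With $G_y=HU_y$ and $a=H^{1/2}U_0$,

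$$\langle U_0,G_y\rangle=\langle a,K^ya\rangle\ge\langle a,K^{2y}a\rangle=\langle U_y,G_y\rangle. \tag{10}$$

*Step 3: a scalar recursion.* Since $Pu=q(U_0-\chi e)$,

$$f_{y+1}=f_y-\eta q\operatorname{Re}\langle U_0-\chi e,G_y\rangle .$$

Put $\varrho=\sin^2\varphi/\sin^2\varphi_\kappa<1$. The spectrum of $H$ lies in $[\mu,L]$, so $2H\succeq hI+cH^2$. Together with (10), this gives

$$
\begin{aligned}
2\operatorname{Re}\langle U_0-\chi e,G_y\rangle&\ge h\|U_y\|^2+c\|G_y\|^2-2\sin\varphi\,\|G_y\|\\
&\ge h\big(\|U_y\|^2-\varrho\big)\\
&\ge h\,(2f_y-1-\varrho).
\end{aligned}
$$

The second line minimizes over $\|G_y\|$ and uses $hc=\sin^2\varphi_\kappa$. The third uses $\|U_y-u\|^2\ge0$. With $\alpha=\eta qh\in(0,1)$, we obtain

$$f_{y+1}\le(1-\alpha)f_y+\alpha\,\frac{1+\varrho}2 .$$

Therefore

$$f_\tau\le1-\tfrac12(1-\varrho)\big(1-(1-\alpha)^\tau\big).$$

Since $q\tau\ge\nu$ and $h\ge\mu$, we have $(1-\alpha)^\tau\le\exp(-\eta\mu\nu)$. Thus $r(T)\le\rho$.

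The norm bound in the remarks after T2 follows from $M^\tau=H^{-1/2}K^\tau H^{1/2}$ and $\|K\|\le1-\eta\mu\min_ip_i$.

*Proof of (b).* Choose a rational $s\in(0,1)$ with $\tan^2\varphi_\kappa<s/(1-s)<t^2$. For the moment, let a fraction $s$ of the agents be idle, with $w_i=0$, and let the others have $w_i=\tau$. Then $\omega^2/\nu^2=s/(1-s)$, so $\gamma<0$.

Take $H$ and $\Phi$ from the proof of T1(b). The matrix $H$ preserves the plane spanned by $\mathbf 1$ and $w$. Starting from $\theta=1$ without noise, the active agents therefore share a value $x_y$ and a gradient component $G_y$, and

$$G_0=\gamma/\nu<0,\qquad G_{y+1}=\Big(1-\eta\frac{\langle w,Hw\rangle}{\|w\|^2}\Big)G_y .$$

The factor is nonnegative, so every $G_y\le0$ and $x_\tau>1$. Hence $T=s+(1-s)x_\tau>1$.

Keep $H$ fixed and give the idle agents a small positive weight. By continuity, $T>1$ and $\omega/\nu<t$ still hold. ∎

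## Appendix D: Proof of Theorem 3

Put $\delta=\theta-\theta^*$, $\delta^+=\theta^+-\theta^*$ and $Y_y=X_y-X^*$. Let $e=Y_0-P\mathbf 1\delta/q$. By Lemma 3,

$$\|e\|\le\sin\varphi\,\|\delta\|+\zeta,\qquad Ae=(\sin^2\varphi)\,\delta .$$

Define

$$V_y=\mathbb E\langle Y_y-e,P^{-1}(Y_y-e)\rangle,\qquad F_y=\mathbb E\,\Phi(X_y)-\Phi(X^*).$$

Cauchy–Schwarz gives $\|AU\|^2\le\bar p\,\langle U,P^{-1}U\rangle$ for every $U$. Consequently,

$$\bar pV_0=\cos^4\varphi\,\|\delta\|^2,\qquad\bar pV_\tau\ge\mathbb E\big\|\delta^+-(\sin^2\varphi)\delta\big\|^2. \tag{11}$$

We have $\mathbb EB_y=P$ and $\mathbb EB_y^2\preceq P$. Using (2) and then maximizing over $\|g_y\|$,

$$
\begin{aligned}
V_{y+1}-V_y&\le-2\eta\,\mathbb E\langle Y_y-e,g_y\rangle+\eta^2\mathbb E\|g_y\|^2+\eta^2\sigma^2\\
&\le-2\eta F_y+\eta\,\mathbb E\Big[2\|e\|\|g_y\|-\Big(\frac1L-\eta\Big)\|g_y\|^2\Big]+\eta^2\sigma^2\\
&\le-2\eta F_y+\eta\mu\kappa'\|e\|^2+\eta^2\sigma^2 .
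\end{aligned}\tag{12}
$$

Smoothness, $B_y^2\preceq B_y$ and $\eta L\le1$ give $F_{y+1}\le F_y+L\eta^2\sigma^2/2$. Strong convexity gives $2F_\tau\ge\mu\,\mathbb E\|\delta^+\|^2$. Thus, for all $y<\tau$,

$$2F_y\ge\mu\,\mathbb E\|\delta^+\|^2-\tau L\eta^2\sigma^2 .$$

Sum (12) over $y$, multiply by $\bar p=\nu/\tau$, and apply (11). With $\Sigma=\eta\sigma^2(1+\eta L\tau)/\mu$, this yields

$$\mathbb E\big\|\delta^+-(\sin^2\varphi)\delta\big\|^2+\eta\mu\nu\,\mathbb E\|\delta^+\|^2\le\cos^4\varphi\,\|\delta\|^2+\eta\mu\nu\big(\kappa'\|e\|^2+\Sigma\big).$$

Convexity of the squared norm gives the two estimates

$$\big\|\delta^+-(\sin^2\varphi)\delta\big\|^2\ge\cos^2\varphi\,\big(\|\delta^+\|^2-\sin^2\varphi\,\|\delta\|^2\big),$$

$$\kappa'\|e\|^2\le\big(\beta\|\delta\|+\sqrt{\kappa'}\,\zeta\big)^2\le\beta\|\delta\|^2+\frac{\kappa'\zeta^2}{1-\beta}.$$

Substituting them, we obtain

$$(\cos^2\varphi+\eta\mu\nu)\,\mathbb E\|\delta^+\|^2\le(\cos^2\varphi+\beta\eta\mu\nu)\|\delta\|^2+\eta\mu\nu\Big(\frac{\kappa'\zeta^2}{1-\beta}+\Sigma\Big).$$

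Iterating over periods proves the theorem. ∎

## Appendix E: Proof of Proposition 1

Here $\cdot$ and $|\cdot|$ denote the ordinary Euclidean product and norm on $\mathbb R^m$. Let

$$a=(1,\dots,1,0)/\sqrt{m-1},\qquad b=(1,-1,0,\dots,0)/\sqrt2 .$$

Use the orthonormal coordinates $x=(a+b)\cdot X/\sqrt2$, $z=(a-b)\cdot X/\sqrt2$ and $s=X^m$. Let $X_\perp$ be the remaining orthogonal component. With $k=48/t$, define

$$Q=\tfrac12\big[(x-s)^2+(s-z/k)^2+(z/k)^2+|X_\perp|^2\big],\qquad\Phi=Q/m .$$

Then $\nabla\Phi$ is the Euclidean gradient of $Q$.

The Hessian of $Q$ in $(x,z,s)$ has trace $3+2/k^2\le4$. Moreover, $x^2$, $s^2$ and $z^2$ are at most $3$, $2$ and $k^2$ times the sum of the first three squares, respectively. We may therefore take $L=4$ and $\mu=1/(k^2+5)$. This gives $\kappa\le9236/t^2$, $\eta=t/4$ and $\eta k=12$.

Start from $\theta=1$, so that $s=1$ and $x=z=x_0:=\sqrt{(m-1)/2}$. After its only update, agent $m$ holds

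$$s_1=1-2\eta+\eta x_0(1+1/k)\ge\eta x_0 .$$

The other agents then run gradient descent with $s=s_1$ fixed. As $\tau\to\infty$, they converge to $x=s_1$, $z=ks_1/2$ and $X_\perp=0$. Their parameters sum to $x_0(x+z)$, so

$$\lim_{\tau\to\infty}\theta^+=\frac{s_1+x_0s_1(1+k/2)}m>\frac{\eta kx_0^2}{2m}=\frac{3(m-1)}m\ge2 .$$

The period map is linear, which proves the growth claim. Finally, $\omega=(\tau-1)\sqrt{m-1}/m$ and $\nu\ge\tau(m-1)/m$, so $\omega/\nu\le1/\sqrt{m-1}$. ∎

## Appendix F: Proof of Theorem 4

Let $\ell$ be the Euclidean unit vector whose entries are a positive multiple of $\nu+\omega^2/(2\nu)-w_i$. Direct computation gives

$$\sum_i\ell_i>0,\qquad\Gamma:=-\sum_iw_i\ell_i=\frac{\sqrt m\,\omega\nu}{\sqrt{4\nu^2+\omega^2}}>0 .$$

The assumption on $\eta$ reads $\eta\le\Gamma/(4\tau^2\sqrt m)$. Since $\Gamma\le\tau\sqrt m$, it implies $\eta\tau\le1/4$.

Let $\Psi$ and $\psi$ be the standard normal distribution function and density. With $s_y=\sum_i\ell_iX_y^i$, we have

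$$J(X_y)=\Psi(s_y),\qquad X_{y+1}=X_y+\eta\,\psi(s_y)\,CB_y\ell .$$

*Part 1.* Without averaging and with $C=I$,

$$s_{y+1}-s_y=\eta\psi(s_y)\sum_ib_{i,y}\ell_i^2\ge0 .$$

If $s_y$ stayed bounded, then $\psi(s_y)$ would be bounded below. Since $\sum_iw_i\ell_i^2>0$, each period would then add at least a fixed positive amount to $s_y$, a contradiction. Hence $s_y\to\infty$.

*Part 2.* With $B_y=I$,

$$\theta^+-\theta\ge\frac\eta m\Big(\sum_i\ell_i\Big)\,\psi\Big(\theta\sum_i\ell_i\Big)>0 .$$

The right side is continuous and positive in $\theta$, so $\theta_n\to\infty$.

*Part 3.* We have $|s_{y+1}-s_y|\le\eta\psi(s_y)$. Since $\psi(s)\le1/2$ and $|s|\psi(s)\le1/4$ for all $s$,

$$|\ln\psi(s_{y+1})-\ln\psi(s_y)|\le\eta|s_y|\psi(s_y)+\tfrac12\eta^2\psi(s_y)^2\le\eta .$$

Thus $|\psi(s_y)/\psi(s_0)-1|\le\exp(\eta\tau)-1\le2\eta\tau$ throughout the period. Using $AC=A$ and $|\sum_ib_{i,y}\ell_i|\le\sqrt m$,

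$$
\begin{aligned}
\theta^+-\theta&=\frac\eta m\sum_y\psi(s_y)\sum_ib_{i,y}\ell_i\\
&\le\frac\eta m\,\psi(s_0)\big(-\Gamma+2\eta\tau^2\sqrt m\big)\le-\frac{\eta\Gamma}{2m}\,\psi\Big(\theta\sum_i\ell_i\Big).
\end{aligned}
$$

So $\theta_n$ decreases strictly and has no finite limit. Therefore $J(\mathbf 1\theta_n)=\Psi(\theta_n\sum_i\ell_i)$ decreases strictly to $0$. ∎

## Appendix G: Proof of Corollary 1

Order the agents so that $\tau_i$ is nondecreasing. Rescale $w$ to a vector $\tilde w$ with the same mean as $(\tau_i)$. Because $D$ is nonincreasing, so is $\tilde w_i/\tau_i$. Hence $\tilde w_i-\tau_i$ is first nonnegative and then nonpositive, while $\tilde w_i+\tau_i$ is nondecreasing. Taking $s$ to be the value of $\tilde w_i+\tau_i$ at the sign change,

$$\sum_i(\tilde w_i^2-\tau_i^2)=\sum_i(\tilde w_i-\tau_i)(\tilde w_i+\tau_i-s)\le0 .$$

So decay does not increase $\omega/\nu$.

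Next, $1\le w_i\le Z$. Averaging $(Z-w_i)(w_i-1)\ge0$ gives Kantorovich's estimate

$$\nu^2+\omega^2\le(Z+1)\nu-Z\le\frac{(Z+1)^2}{4Z}\,\nu^2 .$$

Equivalently, $\sin\varphi\le(Z-1)/(Z+1)$. Equality is approached by teams in which a fraction close to $1/(Z+1)$ of the agents have $\tau_i=\tau$ and the rest have $\tau_i=1$.

The function $(Z-1)/(Z+1)$ is increasing and equals $\sin\varphi_\kappa$ at $Z=Z_\kappa$. This proves both claims about $Z$.

For $D(y)=\lambda^{y/2}$, the sum $Z$ increases strictly with $\tau$ to $1/(1-\sqrt\lambda)$, read as $\infty$ when $\lambda=1$. This limit is at most $Z_\kappa$ exactly when $\sqrt\lambda\le4\sqrt\kappa/(\sqrt\kappa+1)^2$, which is (8). ∎
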